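# THE SIMPLEX METHOD AND POLICY ITERATION WITH A TOLERANCE ARE STRONGLY POLYNOMIAL WHEN EVERY POLICY MIXES RAPIDLY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Consider a process on a set $S$ of $N$ states. In state $x$ a controller selects one of finitely many actions $a$ and receives $g(x,a)$, after which the process moves to $y$ with probability $p(y;x,a)$. There are $M$ state–action pairs in all. Income is discounted by a factor $\alpha<1$. Except in Section 4 we also admit $\alpha=1$, meaning average income. A *policy* $r$ assigns an action to each state. It has income vector $g_r$, transition matrix $P_r$ and discounted return $u_r$, and the optimal return is $u^*$. The *advantage* of an action, and the largest advantage, are
$$A_r(x,a)=g(x,a)+\alpha\sum_y p(y;x,a)u_r(y)-u_r(x),\qquad L_r=\max_{x,a}A_r(x,a).$$
MacQueen's error bound [10] gives $u_r\le u^*\le u_r+L_r/(1-\alpha)$.

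MacQueen observed that along the dynamic programming iteration his bounds closed much faster than $\alpha^n$. He left open whether this method or Howard's policy iteration [8] is to be preferred. The speed was later traced to the mixing of the underlying chains [11], so it need not deteriorate as $\alpha\to1$. This paper shows that policy iteration also profits from mixing, provided that it disregards improvements which are small compared with $L_r$.

Fix $0<\theta\le1$. A *$\theta$-step* from a policy $r$ with $L_r>0$ changes the action in one or more states, every new action having advantage at least $\theta L_r$. Two examples are of special interest.

- *The simplex method* with Dantzig's rule, applied to the usual linear program [4], changes a single action of largest advantage. It makes 1-steps.
- *Policy iteration with tolerance $\theta$* takes an action of largest advantage in every state where that advantage is at least $\theta L_r$, and leaves the other states alone. Howard's method corresponds to $\theta=0$.

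Write $\operatorname{sp}f=\max f-\min f$. We measure mixing by an integer $\tau\ge1$ such that
$$\operatorname{sp}f\le\tau\,\operatorname{sp}(f-\alpha P_rf)\quad\text{for every function }f\text{ and every policy }r.\tag{1}$$
If every $P_r$ has mixing time at most $m$, then $\tau=2m$ serves for all $\alpha\le1$. We prove the following bounds, none of which involves $g$ or $\alpha$.

- Under (1), the simplex method ends after $O(MN\tau(\tau+\log N)\log 2N\tau)$ pivots.
- Under (1), policy iteration with tolerance $1/(320\tau)$ reduces $L_r$ by a factor $\varepsilon<1$ in $O(\tau^3\log(2\tau/\varepsilon))$ iterations, *whatever the numbers of states and actions*. It ends after $O(M\tau^3\log2\tau)$ iterations. For Howard's rule no rate depending on $\tau$ alone is possible.
- For $\alpha<1$, policies may have several recurrent classes. If the deviation matrix of every $P_r$ has norm at most $\kappa$, every sequence of $\theta$-steps has length polynomial in $M$, $\kappa$ and $1/\theta$.

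Each step requires the solution of one linear system. The methods are therefore strongly polynomial, at every discount factor, whenever $\tau$ (or $\kappa$) and $1/\theta$ are polynomially bounded. Some restriction is needed, since Dantzig's rule is exponential on general problems [5].

The closest earlier results concern special cases. Ye [18] proved the simplex method and Howard's method strongly polynomial for fixed $\alpha$, and the bounds were sharpened in [7, 15]. Akian and Gaubert [1] and Feinberg and Huang [6] treated problems in which *one and the same* state is reached quickly under all policies. These cases satisfy (1). Post and Ye [13] proved the simplex method strongly polynomial for deterministic problems, where $\kappa\le4N$ and where Howard's method can be exponential [19]; see [17] for a strongly polynomial multi-switch rule. Scherrer's discount-free bounds [15], and the average-income rates of [12], depend on the smallest stationary probability of a recurrent state. That probability can be arbitrarily small under (1), and Scherrer's hypothesis and ours do not imply each other.

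To our knowledge, the bounds given here are the first for these methods under mixing alone. They concern the methods themselves: mixing problems can also be approached by introducing an artificial discount [9], and well-conditioned linear programs by randomized pivot rules [2]. In the special cases above our exponents are larger than the known ones, and we do not claim that they are optimal.

The difficulty is that the frequently visited states may change from one policy to the next. The key is inequality (7) of Section 3, which shows that in a $\theta$-step any such change is paid for by a gain in income. The main results are Theorem 2 of Section 3 and Theorem 3 of Section 4. For standard facts the reader is referred to Puterman [14].

**2. Notation and preliminaries.** We first record three sufficient conditions for (1). Put $\varphi=f-\alpha P_rf$.

(a) If $\alpha<1$, then $\operatorname{sp}f\le\operatorname{sp}\varphi+\alpha\operatorname{sp}f$, so any integer $\tau\ge1/(1-\alpha)$ serves.

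(b) Suppose that for every $r$ the rows of $P_r^m$ are within total variation distance $1/2$ of each other. From $f=\sum_{i<m}\alpha^iP_r^i\varphi+\alpha^mP_r^mf$ we get $\operatorname{sp}f\le m\operatorname{sp}\varphi+\frac12\operatorname{sp}f$, so $\tau=2m$ serves.

(c) Suppose each $r$ has a state $s_r$, which may depend on $r$, reached from everywhere in expected time at most $\tau$. Normalize $f(s_r)=0$. Then $\min\varphi\le0\le\max\varphi$, and $f(x)$ is the expected discounted sum of $\varphi$ until $s_r$ is reached. This gives (1).

Assume (1) from now until Section 4. Following [10], we work with values relative to a fixed state $s$. Let
$$q(y;x,a)=\alpha p(y;x,a)+(1-\alpha)\mathbf 1[y=s],$$
and let $Q_r$ be the corresponding stochastic matrix. The functions $Q_rf$ and $\alpha P_rf$ differ by a constant which does not depend on $r$.

By (1), only constants satisfy $f=Q_rf$. Hence $Q_r$ has one recurrent class and one stationary distribution $\mu_r$. For every $f$, the equation $z-Q_rz=f-\mu_rf$ has a solution, unique up to a constant, and $\operatorname{sp}z\le\tau\operatorname{sp}f$.

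Define $v_r$ and the constant $\rho_r$ by $v_r+\rho_r=g_r+Q_rv_r$ and $v_r(s)=0$. For $\alpha<1$ we have $u_r=v_r+\rho_r/(1-\alpha)$, and therefore
$$A_r(x,a)=g(x,a)+\sum_yq(y;x,a)v_r(y)-v_r(x)-\rho_r .$$
For $\alpha=1$ this is the definition of $A_r$, and $\rho_r$ is the average income. A policy with $L_r=0$ exists and is optimal [14]. Fix one such policy $r^*$, write $v^*,\rho^*,Q^*$ for its data, and put $\Delta(x,a)=-A_{r^*}(x,a)\ge0$.

The following is a counterpart, for the span, of the comparison theorem in [10].¹

**Theorem 1.** *Assume (1). If $f-\alpha P_rf\ge b$ and $f-\alpha P_{r'}f\le b'$ for policies $r,r'$ and constants $b\le b'$, then $\operatorname{sp}f\le\tau(b'-b)$. The same holds with $Q$ in place of $\alpha P$.*

*Proof.* The two versions are equivalent, and we use $Q$. For $t\in[0,1]^S$, let row $x$ of $Q_t$ be row $x$ of $(1-t_x)Q_r+t_xQ_{r'}$. Choose $t^0$, one coordinate at a time, so that $\varphi=f-Q_{t^0}f$ takes values in $[b,b']$.

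Every $Q_t$ has one recurrent class. Indeed, two disjoint closed sets would also be closed for a policy which takes in each state an action of positive weight. So the system
$$z+\rho=\varphi+Q_tz,\qquad z(s)=0,$$
in the unknowns $z,\rho$ is nonsingular for all $t$.

Each $t_x$ enters only one equation, and does so affinely. By Cramer's rule, a difference $z(y)-z(y')$ is a ratio of affine functions of $t_x$ with nonvanishing denominator, and so is monotone in $t_x$. Its maximum over the cube is thus attained at a vertex, where (1) bounds it by $\tau\operatorname{sp}\varphi$. At $t^0$ the solution is $z=f-f(s)$, and the theorem follows.

**Lemma 1.** *Assume (1). Let $Q=Q_r$, $\mu=\mu_r$, $k=4\tau$ and $V=k^{-1}\sum_{i<k}Q^i$. Then $|Vf-\mu f|\le\frac14\operatorname{sp}f$ for every $f$. If $Qf\le f+b$ for a constant $b$, then for every integer $j\ge1$,*
$$\mu f-\min f\le2^{-j-1}\operatorname{sp}f+2j\tau b .$$

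*Proof.* If $z-Qz=f-\mu f$, then $Vf-\mu f=(z-Q^kz)/k$, which gives the first assertion. It follows that $V$ at least halves the span, and that $|V^jf-\mu f|\le2^{-j-1}\operatorname{sp}f$. If $Qf\le f+b$, then $b\ge0$ and $Q^if\le f+ib$, whence $V^jf\le f+2j\tau b$. Evaluate this where $f$ is least.

**3. The algorithm.** Let $r_0$ be arbitrary, and let $r_{n+1}$ arise from $r_n$ by a $\theta$-step. We write $A_n,L_n,Q_n,\dots$ for the data of $r_n$. Call the step *full* if, in addition,
$$A_n(x,r_{n+1}(x))\ge\max_aA_n(x,a)-\eta L_n\quad\text{for all }x,\qquad\text{where }\eta=\frac1{320\tau}.$$
Policy iteration with tolerance $\theta\le\eta$ makes full steps. All constants implied by $O(\cdot)$ are absolute.

**Theorem 2.** *Let $\alpha\le1$ and assume (1).*

(i) *Every sequence of $\theta$-steps satisfies*
$$L_n\le Ke^{-n/K}L_0\tag{2}$$
*with $K=O\big(N\tau\theta^{-1}(\tau\theta^{-1}+\log N)\big)$.*

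(ii) *If all the steps are full, (2) holds with $K=O(\tau^2/\theta)$.*

(iii) *In either case, the sequence has at most $O(MK\log K)$ steps.*

*Proof.* We begin with relations common to all parts. Let $\gamma_n=\rho^*-\rho_n$. Let $e_n$ equal $v^*-v_n$ plus a constant, the constants being chosen successively so that $w_n=e_n-e_{n+1}$ has minimum zero. Put
$$\sigma_n=\operatorname{sp}e_n,\qquad m_n=\mu_ne_n,\qquad\delta_n=\gamma_n-\gamma_{n+1},\qquad\Delta_n(x)=\Delta(x,r_n(x)).$$
From the definitions,
$$A_n(x,a)+\Delta(x,a)=e_n(x)-\sum_yq(y;x,a)e_n(y)+\gamma_n.\tag{3}$$
Taking $a=r_n(x)$ and $a=r^*(x)$ gives
$$e_n-Q_ne_n+\gamma_n=\Delta_n\ge0,\qquad e_n-Q^*e_n+\gamma_n=A_n(\cdot,r^*(\cdot))\le L_n .$$
Averaging these against the two stationary distributions bounds $\gamma_n$. Theorem 1 bounds $\sigma_n$, and (3) bounds $L_n$. The result is
$$0\le\gamma_n\le L_n,\qquad\sigma_n\le\tau L_n,\qquad L_n\le\sigma_n+\gamma_n.\tag{4}$$
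Since $Q_ne_n\le e_n+\gamma_n$, Lemma 1 gives, for every $j\ge1$,
$$m_n-\min e_n\le2^{-j-1}\sigma_n+2j\tau\gamma_n.\tag{5}$$

Let $X_n$ be the set of states changed at step $n$, and let $b_n(x)=A_n(x,r_{n+1}(x))$. Then $b_n$ vanishes off $X_n$ and lies in $[\theta L_n,L_n]$ on $X_n$. Take $a=r_{n+1}(x)$ in (3), for $n$ and for $n+1$, and subtract:
$$w_n-Q_{n+1}w_n+\delta_n=b_n .$$
Consequently
$$\delta_n\ge\theta L_n\,\mu_{n+1}(X_n),\quad\operatorname{sp}w_n\le\tau L_n,\quad Q_{n+1}w_n\le w_n+\delta_n,\quad w_n\ge b_n-\delta_n.\tag{6}$$

We now bound $m_n-m_{n+1}=(\mu_n-\mu_{n+1})e_n+\mu_{n+1}w_n$. Let $z-Q_nz=e_n-m_n$, so that $\operatorname{sp}z\le\tau^2L_n$. As in Schweitzer's perturbation formula [16],
$$(\mu_{n+1}-\mu_n)e_n=\mu_{n+1}(z-Q_nz)=\mu_{n+1}(Q_{n+1}-Q_n)z .$$
The two matrices differ only in the rows of $X_n$. By (6), this quantity is therefore at most $\mu_{n+1}(X_n)\tau^2L_n\le\tau^2\delta_n/\theta$ in absolute value. The term $\mu_{n+1}w_n$ is bounded by Lemma 1 and (6). Hence, for every $j\ge1$,
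$$m_n-m_{n+1}\le2^{-j-1}\tau L_n+c\,\delta_n,\qquad\text{where }c=\tau^2/\theta+2j\tau.\tag{7}$$

(i) *Arbitrary $\theta$-steps.* Take the least $j\ge1$ with $2^j\ge N\tau/\theta$, and set
$$\Phi_n=\sum_x\big(e_n(x)-m_n\big)+(Nc+1)\gamma_n .$$
By (5), the sum is at least $\sigma_n-N(m_n-\min e_n)\ge\sigma_n/2-Nc\gamma_n$. With (4) this gives
$$L_n/2\le\Phi_n\le2NcL_n .$$
Since $w_n\ge0$ and $X_n$ is not empty, (6) gives $\sum_xw_n(x)\ge\theta L_n-\delta_n$. Using (7),
$$\Phi_{n+1}-\Phi_n\le-\theta L_n+\delta_n+\tfrac12\theta L_n+Nc\,\delta_n-(Nc+1)\delta_n=-\tfrac12\theta L_n .$$
So $\Phi_{n+1}\le(1-1/K)\Phi_n$ with $K=4Nc/\theta$, and (2) follows.

(ii) *Full steps.* In (7) take the least $j$ with $2^{-j-1}\tau\le\eta$. Then $j\ge8$, so $c\ge16\tau$, and $c=O(\tau^2/\theta)$. Let $k=4\tau$, so that $k\eta=1/80$, and set
$$E_n=\max e_n-m_n,\qquad\Psi_n=E_n+2c\gamma_n .$$
By (5) with $j=1$, and by (4),
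$$\sigma_n\le\tfrac43(E_n+2\tau\gamma_n),\qquad L_n\le\tfrac43E_n+4\tau\gamma_n.\tag{8}$$

Consider policies $r_n,\dots,r_{n'}$ with $n'\le n+k$. Let $\Lambda=\max_{n\le i\le n'}L_i$ and $\delta=\gamma_n-\gamma_{n'}$. For $n\le i\le n'$, (7) gives
$$m_i\ge m_n-\Lambda/80-c\delta.\tag{9}$$
Since $e_i\le e_n$, we have $E_i\le\sigma_n+\Lambda/80+c\delta$. Insert this in the second inequality of (8), maximize over $i$, and solve for $\Lambda$:
$$\Lambda\le2\sigma_n+6\tau\gamma_n+2c\delta\le3\Psi_n.\tag{10}$$
The last inequality uses (8), $\delta\le\gamma_n$ and $c\ge16\tau$.

Now let $n'=n+k$ and $Y=\max(\sigma_n/8,\,2\tau\gamma_n)$. We claim that
$$\max e_{n+k}\le\max e_n-Y+k\delta+\Lambda/80.\tag{11}$$
Fullness gives $b_i\ge e_i-Q^*e_i+\gamma_i-\eta\Lambda$. By (6), for $n\le i<n+k$,
$$e_{i+1}\le\min\{e_i,\ Q^*e_i-\gamma_{i+1}+\eta\Lambda\}.\tag{12}$$

Suppose first that $\sigma_n\le16\tau\gamma_n$. By (12), each step lowers $\max e_i$ by at least $\gamma_n-\delta-\eta\Lambda$. Since $k\gamma_n\ge Y$, (11) follows.

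Suppose next that $\sigma_n>16\tau\gamma_n$, so that $Y=\sigma_n/8$. Let $h$ be the midpoint of the range of $e_n$, and put
$$W=\{x:e_n(x)<h\},\qquad f=(h-e_n)^+ .$$
Let $\tilde r$ agree with $r_n$ on $W$ and with $r^*$ elsewhere. Then $Q_{\tilde r}f\ge f-\gamma_n$. On $W$ this follows from $Q_ne_n\le e_n+\gamma_n$, and elsewhere $f=0$.

Lemma 1, applied to $-f$ with $j=1$, gives
$$\sigma_n/2-\mu_{\tilde r}f\le\sigma_n/8+2\tau\gamma_n<\sigma_n/4 .$$
As $f\le(\sigma_n/2)\mathbf 1_W$, we get $\mu_{\tilde r}(W)>1/2$. By the first assertion of Lemma 1, from any start the chain $Q_{\tilde r}$ visits $W$ within $k$ steps with probability at least $1/4$. Until it does so, it moves according to $Q^*$.

Let $Q^\circ$ be $Q^*$ with the states of $W$ made absorbing. We have shown that $(Q^\circ)^ke_n\le\max e_n-\sigma_n/8$. By (12), $e_{i+1}\le Q^\circ e_i+\eta\Lambda$, and (11) follows in this case too.

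By (10), $\Lambda\le19Y+2c\delta$. Combining (9) and (11),
$$E_{n+k}\le E_n-Y+\Lambda/40+(c+k)\delta\le E_n-Y/2+2c\delta .$$
That is, $\Psi_{n+k}\le\Psi_n-Y/2$. Since $\Psi_n\le\sigma_n+2c\gamma_n\le2cY/\tau$, we obtain
$$\Psi_{n+k}\le\Big(1-\frac{\tau}{4c}\Big)\Psi_n .$$
Finally $\Psi_0\le3cL_0$ by (4). So (10) gives $L_n\le9cL_0\exp(-\lfloor n/k\rfloor\tau/(4c))$, which implies (2) with $K=16c$.

(iii) *Termination.*² Let $d_n=\max\Delta_n$. The identity $\Delta_n=e_n-Q_ne_n+\gamma_n$ gives $\sigma_n\le\tau d_n$, $\gamma_n\le d_n$ and $d_n\le\sigma_n+\gamma_n$. With (4),
$$L_n\le2\tau d_n,\qquad d_n\le2\tau L_n .$$
Inequality (2) may be started at any index. Hence, if $d_n>0$, then $d_{n+i}<d_n$ whenever $i>K\log(4\tau^2K)$. A step is possible only while $d_n>0$, and $d_n$ is always one of the $M$ numbers $\Delta(x,a)$. Since $K\ge4\tau^2$, there are $O(MK\log K)$ steps. The theorem is proved.

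MacQueen's reservation about policy iteration was the cost of exact value determination. The rate in (ii) does not require it to be exact.

**Corollary 1.** *Assume (1) and let $\theta=\eta/3$. Suppose that all advantages are estimated with error at most $\varepsilon$, and that policy iteration with tolerance $2\theta$ is applied to the estimates. Then a policy with $L_n<4\varepsilon/\theta=O(\tau\varepsilon)$ is reached within $O(\tau^3\log(2+\tau L_0/\varepsilon))$ iterations.*

*Proof.* While $\varepsilon\le\theta L_n/4$, the estimate of $L_n$ lies between $\frac34L_n$ and $\frac54L_n$. Some action is then changed, and every new action has true advantage at least $\frac32\theta L_n-\varepsilon\ge\theta L_n$. The chosen action falls short of the best by at most $2\varepsilon$ in a changed state, and by at most $\frac52\theta L_n+\varepsilon\le\eta L_n$ in an unchanged one. So the step is a full $\theta$-step, and (2) applies.

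*The tolerance cannot be dropped from* (ii).³ Let $\alpha=1$, let $S$ be the integers mod 3, and fix $J\ge1$. In each state $x$ a free action leads to $x+1$ with income 0. For $0\le n\le J$, put $p_n=1-n/(2J)$ and $\beta_n=1+(2J)^{-n}$. In the state $x=-n$, a further action $a_n$ has income $-(1+p_n)\beta_n$; it leads to $x-1$ with probability $p_n$ and otherwise stays at $x$. By condition (c), $\tau=4$ serves.

Let $r_n$ use $a_n$ at $y=-n$ and the free action elsewhere. Its average income is $-\beta_n$, and its relative values at $y,y-1,y+1$ are $0,\beta_n,2\beta_n$. The free action at $y$ has advantage $3\beta_n$. An action $a_m$ has advantage $(1+p_m)(\beta_n-\beta_m)$ if it belongs to $y$ or $y-1$, and negative advantage if it belongs to $y+1$.

For $n<J$, the unique best action at $y-1$ is $a_{n+1}$, because
$$(1+p_{n+1})\Big(1-\frac1{2J}\Big)>1+p_{n+1}-\frac3{2J}.$$
Howard's rule thus passes through $r_0,\dots,r_J$, with $3<L_n\le6$ throughout, and $J$ is arbitrary.

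**4. Several recurrent classes.** We now drop (1) and assume $\alpha<1$. Put $H=1/(1-\alpha)$. For a policy with matrix $P$, let $\Pi$ be the Cesàro limit of its powers, and let
$$G=(I-\alpha P)^{-1},\qquad D=(I-P+\Pi)^{-1}-\Pi .$$
The *deviation matrix* $D$ satisfies $(I-P)D=D(I-P)=I-\Pi$ and $\Pi D=0$ [14]. Row vectors carry the $\ell_1$ norm, and the norm of a matrix is the largest norm of a row. Our assumption is that, for an integer $\kappa\ge1$,
$$\|D\|\le\kappa\quad\text{for every policy.}\tag{13}$$
In this section a *class* is a recurrent class of $P$, and $\mu$ denotes the stationary distribution of $P$ on a class.

**Theorem 3.** *Let $\alpha<1$ and assume (13). Every sequence of $\theta$-steps has length*
$$O\big(M^3N^6\kappa^5\theta^{-4}\log^4(2M\kappa/\theta)\big).$$

The proof uses two lemmas and the following consequences of (13):
$$\|\nu-\nu\Pi\|\le\kappa\|\nu-\nu P\|,\qquad\|G-H\Pi\|\le2\kappa,\qquad G\mathbf 1_U\le\kappa,\tag{14}$$
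where $\nu$ is any row vector and $U$ any set of transient states.

The first follows from $I-\Pi=(I-P)D$. The second follows from $G-H\Pi=G(I-P)D$ and $G(I-P)=I-(1-\alpha)GP$. For the third, $z=\sum_iP^i\mathbf 1_U$ vanishes on the classes, so $z=(I-\Pi)z=D\mathbf 1_U$, while $G\mathbf 1_U\le z$.

We also use an elementary counting principle. Suppose that each term of a positive sequence is at most $e^{-\beta}$ times its predecessor, and that all terms lie in $J$ intervals of the form $[y,Ry]$. Then there are at most $J(1+\beta^{-1}\log R)$ terms.

Let $\lambda=1/(4N^2\kappa)$. Given a class $C$ of a policy $r$, with stationary distribution $\mu$, call $x$ *heavy* if $\mu(x)\ge\lambda$. The *restricted problem* allows only the action $r(x)$ in heavy states, and all actions elsewhere. Let $B(C)$ be the set of states reachable from $C$ in the restricted problem. It is closed under all allowed actions.

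**Lemma 2.** *Every policy of the restricted problem has exactly one class in $B(C)$. The restricted problem on $B(C)$ satisfies (1) with $\tau=2\kappa$. Distinct classes $C$ of $r$ have disjoint sets $B(C)$.*

*Proof.* Choose $x_0$ with $\mu(x_0)\ge1/N$. A policy $r'$ of the restricted problem has $\|\mu-\mu P'\|\le2N\lambda$, and so $\|\mu-\mu\Pi'\|\le1/(2N)$ by (14). Hence $x_0$ is recurrent under every such policy.

Suppose that $r'$ had a class $C'\subset B(C)$ not containing $x_0$. Take a shortest path from $x_0$ to $C'$ using allowed actions, and alter $r'$ along this path, outside $C'$. The new policy belongs to the restricted problem and makes $x_0$ transient, a contradiction. This proves the first assertion.

On $B(C)$ the rows of $\Pi'$ therefore coincide, and $\|G'-H\Pi'\|\le2\kappa$ gives $\operatorname{sp}G'\varphi\le2\kappa\operatorname{sp}\varphi$ there. This is (1). Finally, $r$ itself leads from every state of $B(C)$ into $C$ with probability one, which proves disjointness.

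As before, let $X_n$ be the set of states changed at step $n$, and let $b_n(x)=A_n(x,r_{n+1}(x))$. Then $u_{n+1}-u_n=G_{n+1}b_n\ge b_n$. Define the *weight* of step $n$ by
$$\omega_n=\sum_\mu\mu(X_n),$$
the sum running over the stationary distributions of the classes of $r_{n+1}$. Put $\zeta=\lambda/(3\kappa)$ and $\ell=\log(2M\kappa/\theta)$.

**Lemma 3.** *A stretch of consecutive steps of total weight less than $\zeta$ has fewer than $T$ steps, where $T=O(M^2N^3\kappa^3\theta^{-3}\ell^3)$.*

*Proof.* Consider a step $n$ of the stretch, and a class $C'$ of $r_{n+1}$ with stationary distribution $\mu'$. Since $\mu'(X_n)<\lambda$, the policy $r_n$ belongs to the restricted problem of $C'$. It thus has exactly one class $C$ in $B(C')$, whose stationary distribution is $\mu=\mu'\Pi_n$. By (14),
$$\|\mu'-\mu\|\le2\kappa\omega_n.\tag{15}$$
By Lemma 2, the map $C'\mapsto C$ is injective. So the number of classes never increases during the stretch. Removing the at most $N-1$ steps at which it drops leaves at most $N$ pieces, in which these maps are bijections.

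Fix a piece. Let its first policy have classes $C_i$ with stationary distributions $\mu^i$, and put $B_i=B(C_i)$ and $B=\bigcup B_i$. If a state $x$ is changed during the piece, then (15) and the definition of the weight give
$$\mu^i(x)<2\kappa\zeta+\zeta\le\lambda\quad\text{for all }i.$$
So no heavy state of the first policy is changed. Under every policy of the piece, each $B_i$ is therefore closed and contains one class. By counting classes, all states outside $B$ are transient.

The steps which change an action in $B_i$ induce $\theta$-steps of the restricted problem on $B_i$. Indeed, the returns and advantages there are those of the whole problem, and the largest advantage is no greater. By Lemma 2 and Theorem 2 (i), (iii), summed over $i$, at most
$$T_1=O(MN\kappa^2\theta^{-2}\ell^2)$$
steps of the piece change an action in $B$.

It remains to bound a run of consecutive steps which change no action in $B$. Let $\hat r$ be the last policy of the run, and put
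$$f_n=u_{\hat r}-u_n\ge0,\qquad F_n=\sum_xf_n(x).$$
We have $f_n=G_{\hat r}A_n(\cdot,\hat r(\cdot))$, and these advantages vanish on $B$. By (14), $F_n\le N\kappa L_n$. Hence
$$F_{n+1}\le F_n-\theta L_n\le\Big(1-\frac\theta{N\kappa}\Big)F_n .$$
The function $f_n-\alpha P_nf_n=-A_{\hat r}(\cdot,r_n(\cdot))$ also vanishes on $B$. Its maximum $y$ is one of $M$ numbers fixed during the run, and $y\le F_n\le N\kappa y$ by (14). By the counting principle, the run has at most $T_2=O(MN\kappa\theta^{-1}\ell)$ steps.

The lemma follows with $T=N(T_1+1)(T_2+1)$.

*Proof of Theorem 3.* Let $\Gamma_n=\sum_x(u^*-u_n)(x)$. MacQueen's bound gives $\Gamma_n\le NHL_n$. The classes of $r_{n+1}$ are disjoint, and each has $\mu G_{n+1}=H\mu$. Therefore
$$\Gamma_n-\Gamma_{n+1}\ge\sum_\mu\mu G_{n+1}b_n\ge H\theta L_n\omega_n\ge\theta\omega_n\Gamma_n/N.\tag{16}$$

Cut the sequence into *epochs*, each ending with the first step at which its total weight reaches $\zeta$. The last epoch may be incomplete. By Lemma 3, an epoch has at most $T$ steps. By (16), a complete epoch multiplies $\Gamma$ by at most $e^{-\theta\zeta/N}$.

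In each complete epoch, mark a step $n$ with $\omega_n\ge\zeta/T$. At a marked step, (16) gives
$$HL_n\le T\Gamma_n/(\theta\zeta).\tag{17}$$
We show that the marked values $\Gamma_n$ lie in few intervals. Put $e=u^*-u_n$. Then $0\le e\le HL_n$ and $e-\alpha P_ne=\Delta_n\ge0$.

Let $C$ be a class of $r_n$. Since $\mu\Delta_n=(1-\alpha)\mu e\le L_n$, we have $\Delta_n\le L_n/\lambda$ in its heavy states. Let $r'$ agree with $r_n$ in these states and with $r^*$ elsewhere. Then $e-\alpha P_{r'}e\le L_n/\lambda$, because off the heavy states the left side equals $A_n(x,r^*(x))$.

Apply Theorem 1 to $r_n$ and $r'$ in the restricted problem on $B(C)$. It shows that the span of $e$ on $B(C)$ is at most $2\kappa L_n/\lambda$. So in *all* states of $C$, however rarely visited,
$$\Delta_n=(1-\alpha)e+\alpha(e-P_ne)\le3\kappa L_n/\lambda=L_n/\zeta.\tag{18}$$

Let $d'$ be the maximum of $\Delta_n$ over the recurrent states of $r_n$, let $d''$ be its maximum over all states, and put $y=\max(Hd',d'')$. There are at most $2M$ possible values of $y$. By (14),
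$$e=G_n\Delta_n\le Hd'+2\kappa d''\le3\kappa y .$$
On the other hand $d''\le\Gamma_n$, and (17) and (18) give $Hd'\le T\Gamma_n/(\theta\zeta^2)$. At every marked step, therefore,
$$\frac{\theta\zeta^2}{T}\,y\le\Gamma_n\le3N\kappa\,y .$$

Apply the counting principle to the marked values of every second epoch. The number of epochs is
$$O\big(MN\ell/(\theta\zeta)\big)=O(MN^3\kappa^2\theta^{-1}\ell).$$
Multiplication by $T$ proves the theorem.

As an application, the theorem of Post and Ye survives a limited amount of randomness.

**Corollary 2.** *Suppose that at most $h$ states have a nondeterministic action, and that all positive transition probabilities are at least $p_0$. Then (13) holds with $\kappa=\lceil4Np_0^{-h}\rceil$. In particular, for fixed $p_0$ and $\theta$ and for $h=O(\log N)$, the simplex method and policy iteration with tolerance $\theta$ are strongly polynomial, uniformly in $\alpha<1$.*

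*Proof.* Given a policy, let $R$ contain one state of each class. From any state a simple path leads to $R$, and it is followed with probability at least $p_0^h$. So the expected time to reach $R$ is at most $t=Np_0^{-h}$.

Let $|\varphi|\le1$ and $z=D\varphi$, so that $z-Pz=\varphi-\Pi\varphi$. Then $z(x)$ equals $z_0(x)$ plus the expected value of $z$ on arrival in $R$, where $z_0(x)$ is the expected sum of $\varphi-\Pi\varphi$ before arrival. Thus $|z_0|\le2t$. Since $\Pi z=0$, averaging over each class gives $|z|\le2t$ on $R$. Hence $|z|\le4t$ everywhere, and Theorem 3 applies.

---

¹ Error bounds of this kind are familiar when mixing is assumed for all randomized policies; compare Zurek and Chen [20]. The proof given here needs only nonrandomized ones.

² The passage from a geometric rate to the permanent exclusion of an action is due to Ye [18]; see also [7, 15]. The two-level plan of Section 4 follows Post and Ye [13] and Scherrer [15]. What is added there, in Lemma 2 and (18), is the treatment of recurrent states of arbitrarily small stationary probability.

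³ For other failures of convergence of Howard's method, with compact action sets, see Dekker [3].
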